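# Canonical Forms from Independence Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lassez and McAloon showed that a feasible system of real linear equations, inequalities and negated systems of equations has a canonical form. This form is unique up to positive scaling of the inequalities once the variables are ordered, and for rational data it can be computed in polynomial time. We give a short proof in which the independence of negative constraints is applied to the positive constraints as well. Three applications of independence, one of them to cones from an outside point, replace the structure theory of polyhedra and the classification of redundant inequalities. The resulting procedure consists of one round of linear programs followed by Gaussian elimination.

## 1 Introduction

A constraint language needs a way to recognize that two systems have the same solutions. For linear arithmetic with negative constraints, [Lassez, McAloon 1] provides one in its Canonical Form Theorem, which we take to be the main theorem of that paper. Longer accounts are [Lassez, McAloon 2] and [Lassez, McAloon 3].

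The proof outlined there has several layers. It starts from the theory of polyhedra in [Schrijver] and obtains independence and unique factorization by dimension arguments. It then removes redundant inequalities by means of a classification of redundancy, and redundant negative constraints by a sieve.

We show that one fact suffices: *a non-empty convex set covered by finitely many affine sets lies in one of them.* We apply it to three coverings.

- Cover the removed points by the removed affine sets. This determines the negative constraints.
- Cover the polyhedron by cones from an outside point. This shows, in a single argument, which equations and which inequalities are enough.
- Cover a facet by the hyperplanes of the system. This shows that none of those inequalities can be spared.

The proof uses no Farkas lemma, no relative interior point, no theorem on faces and no successive deletion of redundant constraints. Beyond elementary linear algebra and topology, we cite only the polynomial running times of linear programming and Gaussian elimination. Our Theorems 1–5 correspond to those of [Lassez, McAloon 1].

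The gain we claim is in the Canonical Form Theorem. Independence by itself already has proofs of a few lines. The one below is a folklore argument, and we do not claim that it improves substantially on them. Our comparison is with the outline in [Lassez, McAloon 1] and with the route through the results recalled next. We have not been able to consult the two longer accounts.

## 2 Independence and Earlier Work

Negative constraints are called independent when they can be satisfied together with the positive constraints as soon as each one can be separately. [Colmerauer] established this for equations and inequations between trees. In linear arithmetic, the property underlies the tractable classes of disjunctive constraints in [Jonsson, Bäckström] and [Koubarakis]. A short proof, valid for finite unions of varieties, is Proposition 3.3 of [Bodirsky et al.]. It takes a minimal subcover, joins two suitable points by a segment and applies the pigeonhole principle.

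For positive constraints alone, the description of a polyhedron by its implicit equalities and facets is classical; see Chapter 8 of [Schrijver] and [Telgen]. Polynomial time canonical forms for this case are given in [Avis et al.]. The shortest previous route we know to the Canonical Form Theorem combines this theory with a short proof of independence. In the proof below, independence does the work of both.

Several ingredients are borrowed. The definition of canonical form, the passage to the affine hull, precise constraints and the sieve are due to Lassez and McAloon. The idea that a segment in general position leaves a polyhedron through a facet is classical. It appears in the theory of chambers in [Bourbaki], from which we take the word "wall". The linear program of Section 5 is that of [Freund et al.]. Our contribution is the reduction of the whole theorem to independence, and in particular the use of Lemma 1 for the affine hull and the facets at once.

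## 3 Independence and Linear Constraints

A *flat* is the solution set of a finite system of linear equations in $\mathbf R^d$. It may be empty or the whole space. We write $\operatorname{Aff}X$ for the affine hull of $X$, with $\operatorname{Aff}\emptyset=\emptyset$.

A *system* consists of positive constraints $g_i(x)\ge 0$ for $i=1,\dots,m$, where the $g_i$ are affine functions, and negative constraints $x\notin H_j$ for $j=1,\dots,n$, where the $H_j$ are flats. This covers all generalized linear constraints. An equation is a pair of inequalities, and $g>0$ is the pair $g\ge0$, $x\notin\{g=0\}$. Put

$$P=\{x: g_i(x)\ge0\text{ for all }i\},\qquad G_i=\{x:g_i(x)=0\},\qquad S=P\setminus\bigcup_j H_j .$$

Thus $S$ is the solution set.

**Theorem 1 (Independence).** *Let $K$ be a non-empty convex set, and let $F_1,\dots,F_r$ be flats, none of which contains $K$. Then $K\setminus\bigcup_j F_j$ is dense in $K$. In particular, a system with $n\ge1$ is feasible if and only if each negative constraint is separately feasible with the positive constraints.*

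*Proof.* The set $K\setminus F_j$ is open in $K$. It is dense because the segment from any point of $K$ to a point of $K\setminus F_j$ lies in $K$ and meets $F_j$ at most once. A finite intersection of dense open sets is dense. For the last assertion take $K=P$; the "only if" direction is trivial. ∎

We mostly use the theorem in the following form.

> $(*)$ A non-empty convex set covered by finitely many flats lies in one of them.

The *tightening* of a flat $F$ is

$$F^*=\operatorname{Aff}(P\cap F).$$

Since $P\cap F\subseteq F^*\subseteq F$, we have $P\cap F^*=P\cap F$. It follows that $F^{**}=F^*$, and that $P\cap F_1\subseteq P\cap F_2$ if and only if $F_1^*\subseteq F_2^*$.

The constraint $x\notin F$ is *precise* if $F=F^*\ne\emptyset$. A *hole* is a maximal non-empty convex subset of $P\setminus S$.

**Theorem 2 (Unique Factorization).** *Suppose $S\neq\emptyset$. Then $P$ is the closure of $S$, and the maximal members among the non-empty $H_j^*$ are the affine hulls of the holes. Hence two systems with solution set $S$ have the same $P$. If their negative constraints are all precise, they also have the same union $\bigcup_j H_j$.*

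*Proof.* No $H_j$ contains $P$, so $S$ is dense in the closed set $P$ by Theorem 1. Thus $P$, and with it the holes, depend only on $S$.

Each $P\cap H_j$ is a convex subset of $P\setminus S$. By $(*)$, every non-empty convex subset of $P\setminus S$ lies in one of these sets. So the holes are the maximal non-empty sets $P\cap H_j$, and their affine hulls are the maximal non-empty $H_j^*$. If all the negative constraints are precise, $\bigcup_j H_j$ is the union of these hulls. ∎

## 4 The Canonical Form

Fix an ordering of the variables. The *solved form* of a non-empty flat is its unique system of equations in reduced row echelon form. It expresses the pivot variables in terms of the remaining ones, the *parameters*.

A feasible system $(E,I,N)$ is in *canonical form* if:

1. $E$ is the solved form of the affine hull of the solution set;
2. $I$ consists of weak inequalities in the parameters of $E$ and defines a full dimensional polyhedron in the parameter space;
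3. $N$ consists of precise negative constraints in those parameters, each in solved form;
4. deleting any one constraint changes the solution set.

The following procedure computes such a form.

> **Step 1.** Compute $A=\operatorname{Aff}P=(\mathbf R^d)^*$, every $G_i^*$ and every $H_j^*$. If $A=\emptyset$, or if $H_j^*=A$ for some $j$, report infeasibility and stop.
>
> **Step 2.** Let $E$ be the solved form of $A$, and let $k=\dim A$. Use $E$ to rewrite everything in the parameters, identifying $A$ with $\mathbf R^k$.
>
> **Step 3.** Let $I$ consist of the inequalities $g_i\ge0$ for which $G_i^*$ is non-empty and has dimension $k-1$. Keep one from each class of positive multiples.
>
> **Step 4.** Let $N$ consist of the constraints $x\notin H$ in solved form, one for each distinct maximal member $H$ among the non-empty $H_j^*$.

For example, take the system
$$u\ge0,\quad v\ge0,\quad u+v\ge0,\quad u\ge w,\quad w\ge u,\quad u+v\ne0 .$$
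Here $A$ is the plane $u=w$. The flats of the five inequalities tighten to dimensions $1,1,0,2,2$, so only the first two inequalities are kept. The flat $u+v=0$ tightens to the origin. The output is
$$E=\{u=w\},\qquad I=\{w\ge0,\ v\ge0\},\qquad N=\{\overline{\{v=0,\ w=0\}}\},$$
where the bar denotes negation.

Two lemmas justify the procedure. The first shows that it keeps enough positive constraints.

**Lemma 1 (Exit Lemma).** *Suppose $P\ne\emptyset$ and $z\notin P$. Then there is an $i$ such that $g_i(z)<0$, $G_i^*\neq\emptyset$ and*
$$\dim G_i^*=\dim\operatorname{Aff}(P\cup\{z\})-1 .$$

*Proof.* Call $g_i$ *violated* if $g_i(z)<0$. From any $x\in P$, move straight towards $z$ and stop at the first point $b$ where some violated $g_i$ vanishes. The violated functions are still non-negative at $b$, and the others are non-negative on the whole segment. So $b\in P\cap G_i$. Since $b\ne z$, the point $x$ lies on the line through $b$ and $z$.

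Thus $P$ is covered by the flats $\operatorname{Aff}(G_i^*\cup\{z\})$ with $g_i$ violated and $G_i^*\ne\emptyset$. By $(*)$, one of them contains $P$. That flat equals $\operatorname{Aff}(P\cup\{z\})$, because $G_i^*\subseteq\operatorname{Aff}P$. Its dimension is $\dim G_i^*+1$, because $z\notin G_i^*$. ∎

**Corollary.** *Suppose $P\ne\emptyset$. Then*

(a) *$A$ is the intersection of those $G_i$ that contain $P$ (an empty intersection being $\mathbf R^d$);*

(b) *$P$ is the set of points of $A$ that satisfy the inequalities selected in Step 3.*

*Proof.* If $z\notin A$, the lemma gives $\dim G_i^*=k$. Then $G_i^*=A$, so $G_i$ contains $P$ but not $z$. If $z\in A\setminus P$, the lemma gives $\dim G_i^*=k-1$, so $z$ violates a selected inequality. The opposite inclusions are trivial. ∎

The second lemma shows that the selected inequalities cannot be avoided. For a full dimensional $P\subseteq\mathbf R^k$, call a non-constant affine function $g$ a *wall* if $g\ge0$ on $P$ and the affine hull of $P\cap\{g=0\}$ is the hyperplane $\{g=0\}$. This notion depends only on $P$.

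**Lemma 2 (Wall Lemma).** *If $g_1\ge0,\dots,g_m\ge0$ define a full dimensional $P\subseteq\mathbf R^k$, then every wall $g$ is a positive multiple of some $g_i$.*

*Proof.* Let $b\in P\cap\{g=0\}$. Some non-constant $g_i$ vanishes at $b$, since otherwise $P$ would contain a neighborhood of $b$, where $g$ takes negative values. So the hyperplanes of the non-constant $g_i$ cover $P\cap\{g=0\}$. By $(*)$, one of them contains this set, and therefore equals $\{g=0\}$. Hence $g_i=cg$ with $c\ne0$. Both functions are non-negative on $P$, and $P\not\subseteq\{g=0\}$, so $c>0$. ∎

**Theorem 3 (Canonical Form).** *Fix an ordering of the variables. The procedure reports infeasibility exactly when $S=\emptyset$. Otherwise it returns a system in canonical form with solution set $S$. This is the only such system, up to the order of the constraints and positive scaling of the inequalities. In particular, two systems with the same solution set yield the same output, up to that order and scaling.*

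*Proof.* The equality $H_j^*=A$ says that $P\subseteq H_j$. So the test in Step 1 is correct by Theorem 1.

Now let $S\ne\emptyset$. By Theorem 2, $P$ is the closure of $S$. Hence $A=\operatorname{Aff}S$, and $E$ depends only on $S$. We work in $A=\mathbf R^k$, where $P$ is full dimensional.

*The output defines $S$.* By part (b) of the Corollary, $E$ and $I$ define $P$. The constraints in $N$ are precise. They remove from $P$ the same points as the $H_j$ do, because $P\cap H_j^*=P\cap H_j$ and every non-empty $H_j^*$ lies in a maximal one.

*The output is forced.* Each $g_i$ selected in Step 3 is a wall. Indeed, it vanishes at some but not all points of $A$, so its zero set in $A$ is a hyperplane, and this hyperplane equals $G_i^*$ by dimension. Also, by Theorem 2, each flat excluded by $N$ is the affine hull of a hole.

Consider any system $(E,I',N')$ with solution set $S$, where $I'$ and $N'$ are written in the parameters and $N'$ is precise. By Theorem 2 its positive constraints define $P$, so it has the same walls and holes. Lemma 2 and Theorem 2, applied to this system, give

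$$I\subseteq I'\ \text{(up to positive scaling)}\qquad\text{and}\qquad N\subseteq N'. \tag{1}$$

By (1), no member of $I$ or $N$ can be deleted from the output without changing $S$. Deleting an equation also changes $S$, since it frees a pivot variable that occurs nowhere else. So the output is in canonical form.

Finally, any system in canonical form with solution set $S$ has the equations $E$, and it contains $I$ and $N$ by (1). These constraints already define $S$, so by condition 4 it contains nothing else. ∎

If strict inequalities are wanted in the output, replace each pair $g\ge0$, $x\notin\{g=0\}$ occurring in $(I,N)$ by $g>0$. The result again depends only on $S$.

## 5 Complexity

We use two results on rational data, both stated in terms of bit length. A linear program can be found infeasible or unbounded, or else solved to optimality, in polynomial time [Khachiyan]. Ranks and reduced row echelon forms can be computed in polynomial time [Edmonds]. Both are also proved in [Schrijver].

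**Theorem 4.** *For rational data the procedure runs in polynomial time. It solves $m+n+1$ linear programs, none of which depends on the result of another, and otherwise needs only Gaussian elimination.*

*Proof.* Let $F=\{x:Cx=e\}$ be one of the $m+n+1$ flats to be tightened. If $P\cap F\ne\emptyset$, apply part (a) of the Corollary to the inequalities $g_i\ge0$ together with the equations of $F$. This gives

$$F^*=F\cap\bigcap\{G_i: G_i\supseteq P\cap F\}. \tag{2}$$

To find the indices in (2), write $g_i(x)=a_ix+c_i$ and maximize $\sum_i t_i$ subject to

$$Cx=\lambda e,\qquad \lambda\ge1,\qquad a_ix+\lambda c_i\ge t_i,\qquad 0\le t_i\le1\qquad(i=1,\dots,m).$$

This program is feasible exactly when $P\cap F\ne\emptyset$. Any feasible solution has $x/\lambda\in P\cap F$, so $t_i=0$ for every index in (2). By Theorem 1, some $p\in P\cap F$ lies outside all the other $G_i$. Taking $x=\lambda p$ with $\lambda$ large allows $t_i=1$ for all those other indices at once. Hence, in any optimal solution, the indices in (2) are exactly those with $t_i=0$.

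Each non-empty tightening is thus described by equations taken from the input. What remains is $O((m+n+1)^2)$ computations of ranks, inclusions between flats, substitutions and solved forms. Each is a Gaussian elimination on data of polynomial size. ∎

With one processor for each flat, the running time is that of one such linear program and $O(m+n+1)$ Gaussian eliminations.

## 6 Propagation

Each component of the canonical form accounts for all the consequences of its own kind.

**Theorem 5 (Completeness).** *Let a feasible system have solution set $S$ and canonical form $(E,I,N)$.*

1. *A linear equation holds on $S$ if and only if it follows from $E$.*
2. *A weak linear inequality in the parameters holds on $S$ if and only if it follows from $I$.*
3. *A precise negative constraint in the parameters holds on $S$ if and only if it follows from $N$. In that case it follows from a single member of $N$.*

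*Proof.* The "if" directions are immediate. Conversely, an equation that holds on $S$ holds on $\operatorname{Aff}S=A$, and a weak inequality that holds on $S$ holds on its closure $P$. If $x\notin F$ is precise and holds on $S$, then the flats excluded by $N$ cover $P\cap F$. By $(*)$, one of them contains $P\cap F$, and so contains $F^*=F$. ∎

In our copy of [Lassez, McAloon 1], the inequality in clause 2 carries a bar. If the bar is read as negation, the clause is false: the system $x\ge0$, $x\ne0$ excludes $x\le0$, whereas $I=\{x\ge0\}$ does not. We have therefore stated the clause without the bar.

## Bibliography

[Avis et al.]
D. Avis, K. Fukuda and S. Picozzi, On Canonical Representations of Convex Polyhedra, *Proceedings of the First International Congress of Mathematical Software*, World Scientific 2002

[Bodirsky et al.]
M. Bodirsky, P. Jonsson and T. von Oertzen, Essential Convexity and Complexity of Semi-Algebraic Constraints, *Logical Methods in Computer Science* 8 (2012), arXiv:1210.0420

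[Bourbaki]
N. Bourbaki, *Groupes et algèbres de Lie*, Chapter V, §1, Hermann 1968

[Colmerauer]
A. Colmerauer, Equations and Inequations on Finite and Infinite Trees, *Proceedings of FGCS 1984*, Tokyo

[Edmonds]
J. Edmonds, Systems of Distinct Representatives and Linear Algebra, *Journal of Research of the National Bureau of Standards* 71B (1967) 241–245

[Freund et al.]
R. Freund, R. Roundy and M. Todd, Identifying the Set of Always-Active Constraints in a System of Linear Inequalities by a Single Linear Program, Working Paper, MIT Sloan School of Management 1985

[Jonsson, Bäckström]
P. Jonsson and C. Bäckström, A Unifying Approach to Temporal Constraint Reasoning, *Artificial Intelligence* 102 (1998) 143–155

[Khachiyan]
L. Khachiyan, A Polynomial Algorithm in Linear Programming, *Soviet Mathematics Doklady* 20 (1979) 191–194

[Koubarakis]
M. Koubarakis, Tractable Disjunctions of Linear Constraints: Basic Results and Applications to Temporal Reasoning, *Theoretical Computer Science* 266 (2001) 311–339

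[Lassez, McAloon 1]
J.-L. Lassez and K. McAloon, Independence of Negative Constraints, *Proceedings of TAPSOFT 1989*, Springer

[Lassez, McAloon 2]
J.-L. Lassez and K. McAloon, Applications of a Canonical Form for Generalized Linear Constraints, *Proceedings of FGCS 1988*, Tokyo

[Lassez, McAloon 3]
J.-L. Lassez and K. McAloon, A Canonical Form for Generalized Linear Constraints, *Journal of Symbolic Computation* 13 (1992) 1–24

[Schrijver]
A. Schrijver, *Theory of Linear and Integer Programming*, Wiley 1986

[Telgen]
J. Telgen, Identifying Redundant Constraints and Implicit Equalities in Systems of Linear Constraints, *Management Science* 29 (1983) 1209–1222
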